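# A SHORT PROOF OF THE GUMBEL LIMIT FOR TWO-SAMPLE TESTS IN HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The test of Xia, Cai and Cai (2018) for the equality of two high-dimensional regression vectors is calibrated by a Gumbel limit theorem. We give an elementary and self-contained proof of that theorem under weaker conditions. An identity for the inverse regression error yields one linear expansion valid at all coordinates. A single Lindeberg replacement, applied to a smoothed count of exceedances, then removes both the non-normality and the dependence. No truncation, inclusion–exclusion, anti-concentration inequality or Gaussian approximation theorem is needed. The same argument proves their theorem on false discovery rate control.

*Key words and phrases:* Extreme value distribution, false discovery rate, high-dimensional linear regression, Lindeberg method, two-sample tests.

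## 1. Introduction

To learn whether the effect of a genetic marker depends on a binary exposure, one can fit a regression in each exposure group and compare the coefficients. This leads to two independent samples from the models

$$Y_{k,d}=\mu_d+X_{k,d}^\top\beta_d+\epsilon_{k,d},\qquad k=1,\dots,n_d,\quad d=1,2, \tag{1.1}$$

where the dimension $p$ may far exceed the sample sizes. Xia, Cai and Cai (2018), abbreviated XCC below, used the inverse regression method of Liu and Luo (2014) to build a standardized estimate $W_i$ of each difference $\beta_{i,1}-\beta_{i,2}$. Their main result, Theorem 1, states that $\max_iW_i^2-2\log p+\log\log p$ has a Gumbel limit under $H_0:\beta_1=\beta_2$ when $\log p=o(n^{1/5})$.

There are two standard routes to such a result. The first works with joint exceedance probabilities. XCC treat the coordinates with large coefficients separately, truncate the summands, and apply Bonferroni inequalities of every order. They approximate the joint tails by a theorem of Zaitsev (1987), and evaluate the resulting Gaussian sums by a lemma of Cai, Liu and Xia (2013). For recent Poisson approximations under other dependence conditions, see Jirak and Peer (2027).

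The second route was used for the de-biased Lasso by Zhang and Cheng (2017). It combines a high-dimensional central limit theorem with an extreme value theorem for correlated normal variables, such as Lemma 6 of Cai, Liu and Xia (2014). Here the work lies in the quoted theorems. The bounds of Chernozhukov, Chetverikov and Kato (2013, 2017) require $\log p=o(n^{1/7})$. The range of XCC was reached with randomized Lindeberg schemes, Stein kernels and Gaussian anti-concentration (Koike (2021); Chernozhukov et al. (2022)). The sharp bounds of Chernozhukov et al. (2026) allow still larger $p$, with a much longer proof.

In this paper we prove the theorem directly, from Taylor's formula and the inequalities of Markov and Hölder. Two observations make this possible.

(a) The bias correction in $W_i$ cancels every leading term that is quadratic in the errors. All coordinates therefore have the same linear expansion, and large coefficients need no separate analysis.

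(b) The linear terms can be compared in one step with *independent* normal variables. We use a test function whose derivatives involve only the coordinates above the threshold. The error of the comparison is then controlled by Chernoff bounds for single coordinates and for pairs.

Section 2 recalls the statistics and discusses the origins of the argument. Section 3 states the Gumbel limit, and Section 4 states the multiple testing theorem, which is a by-product. All proofs are in Section 5.

## 2. Methodology

### 2.1. Notation and definitions

Within each sample the observations are i.i.d. The vector $X_{k,d}\in\mathbb R^p$ has precision matrix $\Omega_d=(\omega_{i,j,d})$. The error $\epsilon_{k,d}$ is independent of $X_{k,d}$, with mean zero and variance $\sigma_d^2$. We write $|\cdot|_q$ for the $\ell_q$ norm, and a subscript $-i$ deletes the $i$th entry of a vector. Put

$$n=n_1+n_2,\qquad L=\log p,\qquad \mathcal H_0=\{i:\beta_{i,1}=\beta_{i,2}\},\qquad p_0=|\mathcal H_0|.$$

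Limits are taken as $n,p\to\infty$. The positive constants $c,C$ do not depend on $n,p$ and may change from line to line. All $O_P$ and $o_P$ bounds hold for the maximum over the coordinate indices.

Let $G(u)=2\{1-\Phi(u)\}$ be the two-sided standard normal tail, and let $\phi=\Phi'$. We use the Mills ratio facts $G(u)\sim2\phi(u)/u$ as $u\to\infty$, and $2\phi(u)/(1+u)\le G(u)\le e^{-u^2/2}$ for $u\ge0$. The lower bound says that $|(\log G)'(u)|\le1+u$. Hence moving $u\in[0,2\sqrt L]$ by $o(L^{-1/2})$ changes $G(u)$ by a factor $1+o(1)$, uniformly.

### 2.2. Test statistics

The inverse regression for coordinate $i$ is the linear projection

$$X_{k,i,d}=\alpha_{i,d}+(Y_{k,d},X_{k,-i,d}^\top)\gamma_{i,d}+\eta_{k,i,d},$$

in which $\eta_{k,i,d}$ is centered and uncorrelated with the regressors. Let $\tau_{i,d}^2$ be its variance, and let $g_{i,d}$ be the first entry of $\gamma_{i,d}$. As in XCC, we allow any estimators with

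$$|\hat\beta_d-\beta_d|_q+\max_i|\hat\gamma_{i,d}-\gamma_{i,d}|_q=O_P(a_{nq}),\qquad q=1,2, \tag{2.1}$$

where

$$a_{n1}=o(L^{-1}),\qquad a_{n2}^2=o\{(nL)^{-1/2}\}. \tag{2.2}$$

Form the residuals $\hat\epsilon_{k,d}$ and $\hat\eta_{k,i,d}$ from these estimators and center them at their sample means. Let $\hat\sigma_d^2$ and $\hat\tau_{i,d}^2$ be their sample variances and $\tilde r_{i,d}$ their sample covariance, all with divisor $n_d$. The statistics of XCC are

$$T_{i,d}=\frac{\tilde r_{i,d}+\hat\sigma_d^2\hat g_{i,d}+\hat\tau_{i,d}^2\hat\beta_{i,d}}{\hat\tau_{i,d}^2},\qquad
\hat\theta_i=\sum_{d=1}^2\frac{\hat\sigma_d^2/\hat\tau_{i,d}^2+\hat\beta_{i,d}^2}{n_d},\qquad
W_i=\frac{T_{i,1}-T_{i,2}}{\hat\theta_i^{1/2}}.$$

Define $\theta_i$ by removing the hats in $\hat\theta_i$, and put $\Delta_i=(\beta_{i,1}-\beta_{i,2})/\theta_i^{1/2}$.

### 2.3. Discussion

Let $Z_{k,d}=\Omega_d(X_{k,d}-EX_{k,d})$. Lemma 2 shows that, for $i\in\mathcal H_0$, the statistic $W_i$ is close to

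$$V_i=\theta_i^{-1/2}\Big(\frac1{n_1}\sum_{k=1}^{n_1}\epsilon_{k,1}Z_{k,i,1}-\frac1{n_2}\sum_{k=1}^{n_2}\epsilon_{k,2}Z_{k,i,2}\Big). \tag{2.3}$$

Each average here is the familiar leading term of the de-biased Lasso (Zhang and Zhang (2014); van de Geer et al. (2014)). We reach it by expanding the residual covariance in the manner of Liu (2013) and Liu and Luo (2014).

The expansion in Lemma 2 of XCC has one further term, equal to $\beta_{i,d}$ times the relative error of the sample variance of $\eta_{k,i,d}$. That term arises when the numerator of $T_{i,d}$ is divided by $\tau_{i,d}^2$, and it cancels when the divisor is $\hat\tau_{i,d}^2$. As a check, least squares fits in low dimension give $\tilde r_{i,d}=-\hat\sigma_d^2\hat g_{i,d}$, so that $T_{i,d}$ is exactly the least squares coefficient.

Our comparison inequality, Lemma 3, uses the replacement method of Lindeberg (1922). Its second-order term has the form of the normal comparison bound of Berman (1964), and we sum it by the usual split into large and small correlations (Leadbetter, Lindgren and Rootzén (1983)). Smooth functions that ignore small coordinates go back to Kuiper's norm on $c_0$; see Bonic and Frampton (1966). Localizing derivatives near a boundary is also an established device in normal approximation (Paulauskas and Račkauskas (1989); Chernozhukov, Chetverikov and Kato (2017)). Our contribution is to combine these ideas in one replacement that needs only crude upper bounds on tails.

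## 3. Global Test

The global test rejects $H_0$ for large values of $M_n=\max_{1\le i\le p}W_i^2$. We impose the following conditions for $d=1,2$, with fixed constants $C_0>1$ and $K>0$.

(C1) $\log p=o(n^{1/4})$ and $n_1\asymp n_2$. The variance $\sigma_d^2$ and the eigenvalues of $\Omega_d$ lie in $[C_0^{-1},C_0]$, and $\mathrm{Var}(Y_{k,d})\le C_0$.

(C2) $E\exp(K\epsilon_{k,d}^2)\le C_0$, and $E\exp\{K(a^\top X_{k,d})^2\}\le C_0$ whenever $\mathrm{Var}(a^\top X_{k,d})=1$.

**Theorem 1.** *Assume (C1), (C2), (2.1) and (2.2). If $\beta_1=\beta_2$, then for every $t\in\mathbb R$,*

$$P(M_n-2\log p+\log\log p\le t)\to\exp\{-\pi^{-1/2}e^{-t/2}\}.$$

*The convergence is uniform over any class of null models on which the assumptions hold uniformly.*

**Remark 1.** This contains Theorem 1 of XCC. Our (C2) is their sub-Gaussian condition (C3), with bounds independent of $n$ and $p$ as in their proof. Our (C1), (2.1) and (2.2) follow from their (C1), (2.4) and (2.5). We do not assume their bounds on the number of large coefficients, on the partial correlations, or on $a_{n1}a_{n2}$.

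**Remark 2.** The exponent $1/4$ improves on their $1/5$, but it is not claimed to be optimal. The Gaussian approximation of Chernozhukov et al. (2026, Corollary 2) reaches $1/3$ up to a logarithmic factor.

## 4. Multiple Testing with False Discovery Rate Control

Let $R(t)=\sum_{i=1}^pI(|W_i|\ge t)$ and $R_0(t)=\sum_{i\in\mathcal H_0}I(|W_i|\ge t)$. At a fixed level $\alpha\in(0,1]$, the procedure of XCC declares $\beta_{i,1}\ne\beta_{i,2}$ when $|W_i|\ge\hat t$, where

$$\hat t=\inf\big\{0\le t\le\sqrt{2L}:\ pG(t)\le\alpha(R(t)\vee1)\big\},$$

and $\hat t=\sqrt{2L}$ if the set is empty. Put $\mathrm{FDP}=R_0(\hat t)/(R(\hat t)\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$.

**Theorem 2.** *Assume (C1), (C2), (2.1) and (2.2). Suppose that $p_0\ge cp$, that $p\le Cn^r$ for some $r>0$, and that for some $\nu>0$ the set $\mathcal S=\{i:|\Delta_i|\ge L^{1/2+\nu}\}$ satisfies $|\mathcal S|\to\infty$. Then*

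$$\frac{\mathrm{FDP}}{\alpha p_0/p}\to1\ \text{ in probability},\qquad\frac{\mathrm{FDR}}{\alpha p_0/p}\to1.$$

This contains Theorem 4 of XCC, in which $|\mathcal S|$ must exceed a multiple of $\sqrt{\log p}$.

## 5. Proofs

Throughout this section (C1), (C2), (2.1) and (2.2) hold, and $n,p$ are large. Note that $|\beta_d|_2^2\le C_0\mathrm{Var}(Y_{k,d})\le C_0^2$.

### 5.1. Technical lemmas

The first lemma is the usual estimate behind Bernstein's inequality.

**Lemma 1.** *Let $S$ be a sum of at most $n$ independent centered variables $U_k$ with $E\exp(c\sqrt n|U_k|)\le C$. For any fixed $A$, all large $n$ and all $|s|\le A\sqrt L$,*

$$E|U_k|^3e^{|sU_k|}\le Cn^{-3/2},\qquad Ee^{sS}\le2\exp\{s^2\mathrm{Var}(S)/2\}.$$

*The largest absolute value among $O(p^2)$ such sums is $O_P(\sqrt L)$.*

*Proof.* The first bound holds because $|s|\le c\sqrt n/2$ eventually. Since $e^x\le1+x+x^2/2+|x|^3e^{|x|}$, it gives
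$$Ee^{sU_k}\le\exp(s^2EU_k^2/2+C|s|^3n^{-3/2}).$$
Multiply over $k$ and use $|s|^3/\sqrt n\to0$ to get the second bound. For the last claim, $\mathrm{Var}(S)\le C$, so $s=\pm\sqrt L$ gives $P(|S|>b\sqrt L)\le4p^{C-b}$. Take $b$ large and apply a union bound. ∎

**Lemma 2.** *We have $\theta_i=\sum_d(\sigma_d^2\omega_{i,i,d}+2\beta_{i,d}^2)/n_d\asymp1/n$ and $|V|_\infty=O_P(\sqrt L)$. Moreover,*

$$W_i=V_i+\{1+o_P(1)\}\Delta_i+o_P(L^{-1/2}).$$

*Proof.* Work in one sample, drop $d$, and center $X$ and $Y$ at their means. We have $\mathrm{Cov}(Z_i,X_j)=I(i=j)$ and $\mathrm{Cov}(Z_i,Y)=\beta_i$. Thus $Z_i-\beta_i\epsilon/\sigma^2$ is a linear form in $(Y,X)$ that is uncorrelated with $Y$ and $X_{-i}$. Its coefficient of $Y$ is $-\beta_i/\sigma^2$. Its coefficient of $X_i$ and its variance both equal $\omega_{i,i}+\beta_i^2/\sigma^2$. Dividing by this number must give $\eta_i$, so

$$\tau_i^{-2}=\omega_{i,i}+\beta_i^2/\sigma^2,\qquad g_i=\tau_i^2\beta_i/\sigma^2,\qquad \eta_i+g_i\epsilon=\tau_i^2Z_i. \tag{5.1}$$

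This proves the formula for $\theta_i$, and shows that $\tau_i^2\asymp1$ and $|g_i|\le C$.

Put $\lambda_n=(L/n)^{1/2}$ and $\kappa_n=(nL)^{-1/2}$. Each of $\epsilon,Y,X_j,Z_j,\eta_j$ has the form $a^\top X+b\epsilon$ with $|a|_2+|b|\le C$. By (C2) these variables are uniformly sub-Gaussian, so their pairwise products have a bounded exponential moment. By Lemma 1, all their sample means and covariances are within $O_P(\lambda_n)$ of the population values. Likewise $|V|_\infty=O_P(\sqrt L)$.

For linear forms in $(Y,X)$, write $\langle\cdot,\cdot\rangle_n$ for the sample covariance, and $\langle\cdot,\cdot\rangle$ for the population covariance with the coefficients held fixed. Up to centering, $\hat\epsilon=\epsilon-D_0$ and $\hat\eta_i=\eta_i-D_i$, where
$$D_0=X^\top(\hat\beta-\beta),\qquad D_i=(Y,X_{-i}^\top)(\hat\gamma_i-\gamma_i).$$
The covariance matrix of $(Y,X)$ has bounded operator norm. Hence, for $U\in\{\epsilon,\eta_i\}$ and $D,D'\in\{D_0,D_i\}$,

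$$\langle U,D\rangle_n-\langle U,D\rangle=O_P(a_{n1}\lambda_n),\qquad\langle D,D'\rangle_n=O_P(a_{n2}^2+a_{n1}^2\lambda_n).$$

Both quantities are $o_P(\kappa_n)$ by (2.2). The population terms are

$$\langle\epsilon,D_0\rangle=\langle\eta_i,D_i\rangle=0,\qquad\langle\epsilon,D_i\rangle=\sigma^2(\hat g_i-g_i),\qquad\langle\eta_i,D_0\rangle=\tau_i^2(\hat\beta_i-\beta_i).$$

Writing $\doteq$ for equality up to $o_P(\kappa_n)$, we obtain

$$\hat\sigma^2\doteq\langle\epsilon,\epsilon\rangle_n,\qquad\hat\tau_i^2\doteq\langle\eta_i,\eta_i\rangle_n,\qquad\tilde r_i\doteq\langle\epsilon,\eta_i\rangle_n-\sigma^2(\hat g_i-g_i)-\tau_i^2(\hat\beta_i-\beta_i).$$

In particular, $\hat\sigma^2-\sigma^2$ and $\hat\tau_i^2-\tau_i^2$ are $O_P(\lambda_n)$. The definition of $T_i$ and (5.1) now give

$$\begin{aligned}
\hat\tau_i^2(T_i-\beta_i)&\doteq\langle\epsilon,\eta_i\rangle_n+g_i\hat\sigma^2+(\hat\sigma^2-\sigma^2)(\hat g_i-g_i)+(\hat\tau_i^2-\tau_i^2)(\hat\beta_i-\beta_i)\\
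&\doteq\langle\epsilon,\eta_i+g_i\epsilon\rangle_n=\tau_i^2\langle\epsilon,Z_i\rangle_n.
\end{aligned}$$

Here $\langle\epsilon,Z_i\rangle_n=O_P(\lambda_n)$. So replacing $\tau_i^2/\hat\tau_i^2$ by $1$ and dropping the product of sample means costs $O_P(\lambda_n^2)=o_P(\kappa_n)$. Combining the two samples, we get

$$(T_{i,1}-T_{i,2})/\theta_i^{1/2}=V_i+\Delta_i+o_P(L^{-1/2}).$$

Finally, $\hat\theta_i/\theta_i=1+O_P(\lambda_n+a_{n1})=1+o_P(L^{-1})$. Since $|V|_\infty=O_P(\sqrt L)$, the lemma follows. ∎

We next record the covariance structure of $V$. By (2.3), $V=\sum_{k=1}^n\xi_k$, with one independent centered vector $\xi_k$ for each observation. Since $\mathrm{Cov}(\epsilon_{k,d}Z_{k,d})=\sigma_d^2\Omega_d$,

$$\rho_{ij}:=\sum_{k=1}^n|E\xi_{k,i}\xi_{k,j}|=(\theta_i\theta_j)^{-1/2}\sum_{d=1}^2\frac{\sigma_d^2|\omega_{i,j,d}|}{n_d}.$$

Put $v_i=\mathrm{Var}(V_i)=\rho_{ii}$ and $\rho_*=1-C_0^{-2}$. Then

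$$0<v_i\le1,\qquad\sum_i(1-v_i)\le C,\qquad\sum_{i,j}\rho_{ij}^2\le Cp,\qquad\rho_{ij}\le\rho_*\quad(i\ne j). \tag{5.2}$$

The first two bounds follow from the formula for $\theta_i$ and $|\beta_d|_2\le C_0$. The third follows from $\mathrm{tr}(\Omega_d^2)\le C_0^2p$. For the fourth, rescale $\Omega_d$ to have unit diagonal. Its eigenvalues are then at least $C_0^{-2}$, and its $2\times2$ principal submatrices give $|\omega_{i,j,d}|\le\rho_*(\omega_{i,i,d}\omega_{j,j,d})^{1/2}$. Now apply the Cauchy–Schwarz inequality to the sum over $d$.

By (5.2), at most $Cp$ pairs have $\rho_{ij}>1/4$, and $\sum_{i,j}\rho_{ij}\le Cp^{3/2}$. Therefore

$$\sum_{i\ne j}\rho_{ij}\,p^{-2/(1+\rho_{ij})}\le Cp^{1-2/(1+\rho_*)}+Cp^{3/2-8/5}\le Cp^{-c}. \tag{5.3}$$

Let $V^*$ have independent coordinates $V_i^*\sim N(0,v_i)$. Each probability $P(|V_i^*|>u)=G(u/\sqrt{v_i})$ is at most $G(u)$, and all but $O(L^2)$ indices have $1-v_i\le L^{-2}$. Hence, if $p_0\ge cp$,

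$$\sum_{i\in\mathcal H_0}P(|V_i^*|>u)\sim p_0G(u)\quad\text{uniformly for }0\le u\le2\sqrt L. \tag{5.4}$$

Fix a $C^3$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u,h>0$, define the smoothed count

$$N_u(x)=\sum_{i\in\mathcal H_0}\chi_i^3,\qquad\chi_i=\chi\Big(\frac{|x_i|-u}{h}\Big).$$

A coordinate contributes $0$ if $|x_i|\le u$, and $1$ if $|x_i|\ge u+h$.

**Lemma 3.** *Let $\psi$ be a fixed $C^3$ function that is constant on $[2,\infty)$. For $0<u\le\sqrt{2L}$ and $h,m>0$, put $Q=pe^{-u^2/2}/m$. Then*

$$\big|E\psi\{N_u(V)/m\}-E\psi\{N_u(V^*)/m\}\big|\le C\big(h^{-2}Q^2p^{-c}+h^{-3}Qn^{-1/2}\big),$$

*where $c,C$ do not depend on $u,h,m$.*

*Proof.* Let $f=N_u/m$ and $F=\psi(f)$. We first bound the derivatives of $F$. For $i\ne j$ we have $\partial_i\partial_jF=\psi''(f)\,\partial_if\,\partial_jf$, so

$$|\partial_i\partial_jF(x)|\le C(mh)^{-2}I(|x_i|>u,\ |x_j|>u). \tag{5.5}$$

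Write $\partial_y$ for the derivative in direction $y$, and define $B\ge0$ by $B^3=m^{-1}h^{-3}\sum_iI(|x_i|>u)|y_i|^3$. For $r=1,2,3$, the $r$th derivative of $\chi^3$ is bounded in absolute value by $C\chi^{3-r}$. Hölder's inequality therefore gives

$$|\partial_y^rf(x)|\le\frac C{mh^r}\sum_{i\in\mathcal H_0:\,|x_i|>u}\chi_i^{3-r}|y_i|^r\le Cf(x)^{1-r/3}B^r.$$

The derivative $\partial_y^3F=\psi'''(f)(\partial_yf)^3+3\psi''(f)\,\partial_yf\,\partial_y^2f+\psi'(f)\,\partial_y^3f$ vanishes unless $f\le2$. Hence

$$|\partial_y^3F(x)|\le CB^3=\frac C{mh^3}\sum_iI(|x_i|>u)|y_i|^3. \tag{5.6}$$

Now let $\zeta_{k,i}\sim N(0,E\xi_{k,i}^2)$ be independent of one another and of the data. We may take $V^*=\sum_k\zeta_k$. The coordinates of both $\xi_k$ and $\zeta_k$ satisfy the moment hypothesis of Lemma 1. With $S^{(k)}=\sum_{l<k}\xi_l+\sum_{l>k}\zeta_l$,

$$EF(V)-EF(V^*)=\sum_{k=1}^nE\{F(S^{(k)}+\xi_k)-F(S^{(k)}+\zeta_k)\}.$$

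Fix $k$ and expand both terms to second order at $S=S^{(k)}$, which is independent of $\xi_k$ and $\zeta_k$. The constant, linear and diagonal quadratic terms cancel in expectation. What remains is

$$\frac12\sum_{i\ne j}E(\xi_{k,i}\xi_{k,j})\,E\partial_i\partial_jF(S) \tag{5.7}$$

together with two Taylor remainders.

*The off-diagonal terms.* We have $\mathrm{Var}(S_i)\le1$ and $\mathrm{Var}(S_i\pm S_j)\le2(1+\rho_{ij})$. Markov's inequality and Lemma 1 with $s=u/(1+\rho_{ij})$ give

$$\begin{aligned}
P(|S_i|>u,\ |S_j|>u)&\le\sum_{\pm,\pm}P(\pm S_i\pm S_j>2u)\\
&\le8e^{-u^2/(1+\rho_{ij})}\le8(mQ)^2p^{-2/(1+\rho_{ij})}.
\end{aligned}$$

The last step uses $e^{-u^2/2}=mQ/p$ and $mQ\ge1$. By (5.5) and (5.3), the terms (5.7) contribute at most $Ch^{-2}Q^2p^{-c}$ in absolute value when summed over $k$.

*The remainders.* Let $y$ be $\xi_k$ or $\zeta_k$. Every point $x$ of the segment from $S$ to $S+y$ satisfies $I(|x_i|>u)\le\exp\{u(|S_i|+|y_i|-u)\}$. Also $Ee^{u|S_i|}\le4e^{u^2/2}$ by Lemma 1. By (5.6) and independence, the expected absolute remainder is at most

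$$\frac{Ce^{-u^2}}{mh^3}\sum_iEe^{u|S_i|}\;E|y_i|^3e^{u|y_i|}\le\frac{Cpe^{-u^2/2}}{mh^3n^{3/2}}=\frac{CQ}{h^3n^{3/2}}.$$

Summing over the $n$ values of $k$ completes the proof. ∎

### 5.2. Proof of Theorem 1

Choose a deterministic bandwidth $h$ such that $h\sqrt L\to0$ slowly enough for

$$P\Big(\max_{i\in\mathcal H_0}|W_i-V_i|\le h\Big)\to1,\qquad h\ge L^{-1},\qquad h^{-3}(L/n)^{1/2}\to0. \tag{5.8}$$

This is possible by Lemma 2 and $L^4=o(n)$.

Under $H_0$ we have $\mathcal H_0=\{1,\dots,p\}$. Take $m=1$ and $\psi=1-\chi$. Then $F_u=\psi(N_u)$ satisfies

$$I(|x|_\infty\le u)\le F_u(x)\le I(|x|_\infty\le u+h). \tag{5.9}$$

Put $u_p=(2L-\log L+t)^{1/2}$ and $\Lambda=\pi^{-1/2}e^{-t/2}$. By (5.8) and (5.9),

$$EF_{u_p-2h}(V)-o(1)\le P(M_n\le u_p^2)\le EF_{u_p+h}(V)+o(1).$$

It therefore suffices to show that $EF_u(V)\to e^{-\Lambda}$ whenever $u=u_p+O(h)$.

For such $u$ we have $u^2=u_p^2+o(1)\le2L$ and $Q=pe^{-u^2/2}\sim\sqrt L\,e^{-t/2}$. Lemma 3 and (5.8) give

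$$|EF_u(V)-EF_u(V^*)|\le CL^3p^{-c}+Ch^{-3}(L/n)^{1/2}\to0.$$

Moreover, $pG(u)\sim2Q/(u\sqrt{2\pi})\to\Lambda$. By independence, (5.4) and $G(u)\to0$,

$$P(|V^*|_\infty\le u)=\prod_{i=1}^p\{1-P(|V_i^*|>u)\}\to e^{-\Lambda}.$$

The same holds with $u+h$ in place of $u$, so (5.9) gives $EF_u(V^*)\to e^{-\Lambda}$. This proves the limit.

The argument applies along any sequence of models satisfying the assumptions. If the convergence were not uniform over a class, some sequence of models in that class would violate the limit. Hence it is uniform. ∎

### 5.3. Proof of Theorem 2

As in Liu (2013) and XCC, we first reduce the theorem to a uniform law of large numbers for $R_0$. We then deduce that law from Lemma 3.

Define $t_*$ by $pG(t_*)=\alpha|\mathcal S|$. Since $pG(\sqrt{2L})\le1$, we have $t_*\le\sqrt{2L}$ eventually. By Lemma 2, with probability tending to one, $|W_i|\ge\sqrt{2L}$ for all $i\in\mathcal S$. On that event $R\ge|\mathcal S|\ge1$ on $[0,\sqrt{2L}]$, and $\hat t\le t_*$.

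On the same event, $pG(\hat t)=\alpha R(\hat t)$. Indeed, $G$ is continuous and $R$ is nonincreasing. Approaching $\hat t$ through the set that defines it gives "$\le$", and approaching from the left gives "$\ge$". If $\hat t=0$, the latter inequality is simply $p\ge\alpha p$. It follows that

$$\frac{\mathrm{FDP}}{\alpha p_0/p}=\frac{R_0(\hat t)}{p_0G(\hat t)}.$$

The left side is always at most $1/(c\alpha)$. Both conclusions therefore follow once we show that

$$\sup_{0\le t\le t_*}\Big|\frac{R_0(t)}{p_0G(t)}-1\Big|\to0\quad\text{in probability}. \tag{5.10}$$

Fix $\delta\in(0,1)$, on which constants may now depend, and choose $h=o(L^{-1/2})$ satisfying (5.8). Define $t_j$ by $G(t_j)=(1+\delta)^{-j}$, and put $m_j=p_0G(t_j)$. Let $J$ be the first positive index with $t_J\ge t_*$. Then $m_J\ge c\alpha|\mathcal S|/(1+\delta)\to\infty$, so $J=O(L)$ and $t_J\le\sqrt{2L}$. Also $pG(t_J+h)\sim pG(t_J)\to\infty$, so $t_J+h\le\sqrt{2L}$. Finally $t_1-2h>0$, because $t_1$ is fixed.

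Let $1\le j\le J$ and $u\in\{t_j-2h,\ t_j+h\}$. The count $N_u(V^*)$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean. By (5.4), that mean is $\{1+o(1)\}m_j$, uniformly in $j$. Choose a $C^3$ function $\psi$ with

$$I(|z-1|\ge\delta)\le\psi(z)\le I(|z-1|>\delta/2).$$

Chebyshev's inequality gives $E\psi\{N_u(V^*)/m_j\}\le C/m_j$. Apply Lemma 3 with $m=m_j$, for which the Mills ratio bound gives $Q\le C\sqrt L$. We obtain

$$P\{|N_u(V)/m_j-1|\ge\delta\}\le C\big(m_j^{-1}+L^3p^{-c}+L^{7/2}n^{-1/2}\big).$$

The $m_j$ form a geometric sequence. Summed over $j$ and both values of $u$, these probabilities are therefore at most $C(m_J^{-1}+L^4p^{-c}+L^{9/2}n^{-1/2})$. This tends to zero because $p\le Cn^r$.

On the event in (5.8), $N_{t_j+h}(V)\le R_0(t_j)\le N_{t_j-2h}(V)$ for $1\le j\le J$. Also $R_0(t_0)=m_0=p_0$. Thus, with probability tending to one, $|R_0(t_j)/m_j-1|\le\delta$ for all $0\le j\le J$. Monotonicity between consecutive grid points then gives

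$$\frac{1-\delta}{1+\delta}\le\frac{R_0(t)}{p_0G(t)}\le(1+\delta)^2\qquad\text{for all }0\le t\le t_*.$$

Since $\delta$ is arbitrary, (5.10) follows. ∎

## References

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35**, 502–516.

Bonic, R. and Frampton, J. (1966). Smooth functions on Banach manifolds. *J. Math. Mech.* **15**, 877–898.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* **108**, 265–277.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. Roy. Statist. Soc. Ser. B* **76**, 349–372.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

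Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**, 2562–2586.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Jirak, M. and Peer, D. (2027). Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Jpn. J. Stat. Data Sci.* **4**, 257–297.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

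Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–225.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* **41**, 2948–2978.

Liu, W. and Luo, S. (2014). Hypothesis testing for high-dimensional regression models. Technical report.

Paulauskas, V. and Račkauskas, A. (1989). *Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces*. Kluwer, Dordrecht.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**, 1166–1202.

Xia, Y., Cai, T. and Cai, T. T. (2018). Two-sample tests for high-dimensional linear regression with an application to detecting interactions. *Statist. Sinica* **28**, 63–92.

Zaitsev, A. Y. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* **74**, 535–566.

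Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217–242.

Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. *J. Amer. Statist. Assoc.* **112**, 757–768.
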